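# Competing with Every Pooled Start in the Estimation of Possibly Similar Densities

Claude

*Autonomous unpublished manuscript*

*Some key words:* multiple density estimation, combined estimator, kernel methods, oracle inequality, minimax rate

## Summary

Ker (2004) estimates each of $Q$ densities by correcting a kernel estimate computed from all $Q$ samples. We construct one estimator that competes with the starts from all subsets of the samples, on all dyadic cells of the unit cube. Take any $k$ densities that are bounded by a known constant. Averaged over them, its MISE exceeds that of Ker's estimator pooled on these $k$ samples alone by at most a multiple of $\log(eQ/k)/m$, plus logarithmic terms for the cell and the bandwidths. Here $m$ is the size of each of three blocks held out from every sample, and the competitor uses the remaining data. No similarity is assumed. For Hölder densities bounded away from zero, we also find the minimax rate when a target resembles a different unknown group of $k\le (Q+1)/2$ densities in each of several unknown cells. The same construction attains it. The estimator is not computable in polynomial time as defined.

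## 1. Introduction

With a second order kernel $K$ and bandwidth $h$, a kernel estimate of a smooth density $f$ from $n$ observations has mean squared error approximately

$$\tfrac14h^4\mu_2(K)^2f''(x)^2+(nh)^{-1}R(K)f(x),\tag{1}$$

where $\mu_2(K)=\int u^2K(u)du$ and $R(K)=\int K^2$.

Suppose now that $Q$ units supply independent samples $X_{i1},\dots,X_{in}$ from densities $f_1,\dots,f_Q$, some of which may resemble each other. Following Hjort and Glad (1995), Ker (2004) takes the kernel estimate $\hat g$ from the pooled data as a start and sets

$$\tilde f_i(x)=\frac1n\sum_{j=1}^nK_h(x-X_{ij})\frac{\hat g(x)}{\hat g(X_{ij})}.\tag{2}$$

His Proposition 1 gives the bias and variance. For large $Q$ they replace (1) by

$$\tfrac14h^4\mu_2(K)^2\{g(x)(f_i/g)''(x)\}^2+(nh)^{-1}R(K)f_i(x),\tag{3}$$

where $g$ is the mixture of all the densities. (The factor $g(x)$ is missing from his statement but present in his derivation.)

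If the units are of two kinds in fixed proportions, (3) generally remains of order $n^{-4/5}$ however large $Q$ is. Ker suggests choosing a subset of the samples by cross-validation on the target sample, without a risk bound. Ker and Liu (2017) use Bayesian model averaging instead. The usual bound for choosing among subsets of size $k$ with one sample charges $n^{-1}\log\binom Qk$, or about $k\log(eQ/k)/n$. This grows with the very $k$ that was supposed to help.

Our objective is to obtain (3) with $g$ replaced by the mixture over *any* subset, for all subsets at once, and locally in $x$. The idea is to have each subset validated by all of its members, so that its $k$ members share the cost of finding it. Proposition 1 gives the resulting finite sample inequality, with leading constant one. Proposition 2 deduces the counterpart of (3) under smoothness and growth conditions. Proposition 3 gives a bound for each unit when the densities in the subset are identical. Section 3 shows in what sense these results are optimal.

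The closest guarantees we know concern mean vectors. Blanchard, Fermanian and Marienwald (2024) adapt to unknown neighbours up to a remainder equal, apart from logarithms, to the single sample variance divided by the square root of the effective dimension. For kernel estimates on the line this is $(nh^{1/2})^{-1}$. Balancing it against $h^4$ stops at $n^{-8/9}$, even when many densities coincide. Our remainder is $\log(eQ/k)/n$ when a fixed fraction of the data is held out, although their methods are far cheaper to compute.

For means in dimension $D$ and equal sample sizes, Chakraborty and Maity (2026) attain the oracle rate with up to about $D^{1/2}$ sources and show that this is impossible with many more than $D$. Our lower bound uses decoy sources, as theirs does. Cai and Pu (2024) give minimax rates for transfer in nonparametric regression. Qiao and Valiant (2018) and Jain and Orlitsky (2020) treat batches of which a majority are good.

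The weighting device is borrowed from online learning. It combines the specialists of Freund et al. (1997), which Koolen, Adamskiy and Warmuth (2012) index by subsets of tasks, with the update of Cesa-Bianchi, Mansour and Stoltz (2007) and the averaging of Juditsky, Rigollet and Tsybakov (2008). Specialists are also used for guarantees on subgroups by Blum and Lykouris (2020), Tosh and Hsu (2022) and Sun et al. (2026). Our second pass, which checks a list of estimates against one trusted sample, follows Charikar, Steinhardt and Valiant (2017). Lemma 1 is a variant of these arguments. The contribution lies in the propositions.

## 2.0 Nonparametric Estimation from Every Pooled Start

The densities live on $I=[0,1)^d$. Fix constants $0<a<1<M$ and an integer $1\le m\le n/4$. Split each sample into a first block of size $n_0=n-3m$ and three further blocks of size $m$.

A *cell* is a dyadic subcube $A$ of $I$, with side $\sigma_A$ and volume $|A|$. A *partition* is a finite partition of $I$ into cells. Each cell belongs to a partition with

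$$\lambda_A=1+(2^d-1)\log_2(1/\sigma_A)$$

members. We write $\|\cdot\|_A$ for the $L^2$ norm on $A$, and $MISE_{i,A}(\varphi)=E\|\varphi-f_i\|_A^2$.

Let $|\varphi|_{\gamma,A}$ be the Hölder norm on $A$. With $\ell$ the largest integer strictly below $\gamma$, this is the maximum of the suprema of the derivatives up to order $\ell$ and the $(\gamma-\ell)$-Hölder constants of those of order $\ell$. Constants $C,c>0$ may depend on $d,a,M$, the kernels and the smoothness parameters, but on nothing else.

*Kernels.* Fix $\omega\ge2$. Take bounded functions $K$, symmetric and supported on $[-\frac12,\frac12]$, and $K_+$, supported on $[0,\frac12]$. Each has integral one and vanishing moments of orders $1,\dots,\omega-1$.

For $x\in A$ and $h=\sigma_A/l$, $l=1,2,\dots$, let $K_{A,h}(x,u)$ be the product over the coordinates $\nu$ of $h^{-1}K((u_\nu-x_\nu)/h)$. Within $h/2$ of a face of $A$, replace $K$ by $K_+$ or its reflection, so that the support stays in $A$. Put $T\varphi(x)=\int K_{A,h}(x,u)\varphi(u)du$. For a constant $\kappa$ and $0<\gamma\le\omega$,

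$$|K_{A,h}(x,u)|\le\kappa h^{-d}1\{|x-u|_\infty\le h/2\},\quad \sup_A|T\varphi-\varphi|\le Ch^\gamma|\varphi|_{\gamma,A},\quad \|T\varphi\|_A\le\kappa\|\varphi\|_A.\tag{4}$$

The last two bounds follow from Taylor's theorem and Young's inequality. We also allow $h=\infty$. Set $\Lambda(\sigma_A/l)=\log\{(l+1)(l+2)\}$ and $\Lambda(\infty)=\log2$, so that $\sum_he^{-\Lambda(h)}=1$.

*The competitors.* For a start $s$, let $s^\circ$ be $s$ truncated to $[a,M]$. Its correction by a block $Y_1,\dots,Y_N$ is

$$\mathcal C_{A,h}[s](x)=\frac1N\sum_{j=1}^NK_{A,h}(x,Y_j)\frac{s^\circ(x)}{s^\circ(Y_j)},\qquad \mathcal C_{A,\infty}[s]=s.$$

For a set $S$ of $k$ units, let $g_S=k^{-1}\sum_{i\in S}f_i$ and

$$\hat g_{S,A,b}(x)=\frac1{kn_0}\sum_{i\in S}\sum_{j\le n_0}K_{A,b}(x,X_{ij}),\qquad \hat g_{S,A,\infty}=1.$$

Define $\tilde f_i^{S,A,b,h}=\mathcal C_{A,h}[\hat g_{S,A,b}]$, corrected by the first block of unit $i$. This is (2), pooled on $S$, with a truncated start and boundary kernels. Taking $b=\infty$ gives the standard kernel estimate, and $h=\infty$ gives the uncorrected pooled estimate.

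*The weighting rule.* Suppose we have countably many *plans* $p$, with positive weights $\pi(p)$ summing to at most one. Plan $p$ assigns to each unit $i$ a fixed, possibly empty, region $U_{p,i}\subset I$ and a candidate $q_{p,i}$ on that region. Candidates are always truncated to $[0,M]$, which cannot increase their error where $f_i\le M$.

Each unit supplies $m$ validation observations, independent of all the candidates. List these as $Z_1,Z_2,\dots$, unit by unit, and start from $w_1=\pi$. If $Z_t$ belongs to unit $i$, set

$$\bar q_t(x)=\frac{\sum_pw_t(p)1_{U_{p,i}}(x)q_{p,i}(x)}{\sum_pw_t(p)1_{U_{p,i}}(x)},\qquad v_{t,p}=1_{U_{p,i}}(q_{p,i}-\bar q_t),$$

$$w_{t+1}(p)=w_t(p)(1+\eta\xi_{t,p}),\qquad \xi_{t,p}=v_{t,p}(Z_t)-\int v_{t,p}\bar q_t,\qquad\eta=\frac1{4M^2},\tag{5}$$

with $0/0=0$. The output for unit $i$ is the average of $\bar q_t$ over its $m$ steps. We apply this rule twice.

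*First pass.* A plan consists of a partition $\mathcal P$ and, for each $A\in\mathcal P$, a possibly empty set $S_A$ of $k_A$ units. If $S_A$ is not empty, the plan also names bandwidths $b_A$ and $h_{A,i}$, $i\in S_A$. The region of unit $i$ is the union of the cells with $i\in S_A$, and its candidate on $A$ is $\tilde f_i^{S_A,A,b_A,h_{A,i}}$. The weight is

$$\pi(p)=\prod_{A\in\mathcal P}\frac14\,2^{-k_A-1}\binom Q{k_A}^{-1}\exp\Big\{-\Lambda(b_A)-\sum_{i\in S_A}\Lambda(h_{A,i})\Big\},$$

with the exponential omitted for empty $S_A$. The tree of $\mathcal P$ has a prefix-free code with one bit per node, and it has fewer than $2|\mathcal P|$ nodes. Kraft's inequality gives $\sum_{\mathcal P}4^{-|\mathcal P|}\le1$, and hence $\sum_p\pi(p)\le1$. Validate with the second blocks and call the outputs $\bar f_1,\dots,\bar f_Q$.

*Second pass.* This is run for each unit $i$ alone, validating with its fourth block. A plan consists of a partition and one of the following options for each cell $A$:

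(i) leave $A$ out of the region;

(ii) use $\bar f_i$;

(iii) use $\tilde f_i^{\{1,\dots,Q\},A,b,h}$, with factor $e^{-\Lambda(b)-\Lambda(h)}$;

(iv) use $\mathcal C_{A,h}[\bar f_j]$ for some unit $j$, corrected by the third block of unit $i$, with factor $e^{-\Lambda(h)}/Q$.

Its weight is $16^{-|\mathcal P|}$ times the product of the factors. These weights again sum to at most one. The output is the proposed estimator $\hat f_i$.

**PROPOSITION 1.** *Let $A$ be any cell and $S$ any set of $k\ge1$ units such that $f_i\le M$ on $A$ for $i\in S$. For all bandwidths $b$ and $h_i$,*

$$\frac1k\sum_{i\in S}MISE_{i,A}(\hat f_i)\le\frac1k\sum_{i\in S}MISE_{i,A}(\tilde f_i^{S,A,b,h_i})+\frac{8M^2}m\Big[\log\frac{2eQ}k+6\lambda_A+\frac{\Lambda(b)+\sum_{i\in S}\Lambda(h_i)}k\Big].\tag{6}$$

*Moreover, for each $i\in S$ and all $b,h$,*

$$MISE_{i,A}(\hat f_i)\le MISE_{i,A}(\tilde f_i^{\{1,\dots,Q\},A,b,h})+\frac{8M^2}m\{3\lambda_A+\Lambda(b)+\Lambda(h)\}.\tag{7}$$

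Nothing is assumed about smoothness, about similarity, or about the units outside $S$. By (6), no group of units could gain more than the remainder, on average, by pooling only among themselves. By (7), each unit does essentially as well as with Ker's estimator. Taking $b=\infty$, it also does essentially as well as with the standard kernel, with a remainder free of $Q$.

The proof rests on the following property of rule (5).

**LEMMA 1.** *Let $\rho$ be a probability on finitely many plans, with $f_i\le M$ on $U_{p,i}$ whenever $\rho(p)>0$. The outputs $\bar f_i$ of the rule satisfy*

$$\sum_p\rho(p)\sum_iE\big\{\|\bar f_i-f_i\|^2_{U_{p,i}}-\|q_{p,i}-f_i\|^2_{U_{p,i}}\big\}\le\frac{8M^2}m\sum_p\rho(p)\log\frac{\rho(p)}{\pi(p)}.$$

*Proof.* Condition on the candidates. Since $|v_{t,p}|\le M$ and $0\le\bar q_t\le M$, we have $|\xi_{t,p}|\le2M^2$. Thus $|\eta\xi_{t,p}|\le\frac12$ and the weights stay positive. By construction $\sum_pw_t(p)v_{t,p}(x)=0$ for every $x$, so the total weight never changes.

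Fix $p$ with $\rho(p)>0$ and a step $t$ of unit $i$. Write $v=v_{t,p}$, $U=U_{p,i}$ and

$$\Delta_{t,p}=\|\bar q_t-f_i\|_U^2-\|q_{p,i}-f_i\|_U^2.$$

Given the past,

$$E\xi_{t,p}=\int v(f_i-\bar q_t)=\tfrac12(\Delta_{t,p}+\|v\|_U^2),$$

$$E\xi_{t,p}^2\le\int v^2f_i+\Big\{\int v(f_i-\bar q_t)\Big\}^2\le2M^2\|v\|_U^2.$$

Since $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, the conditional mean of $\log(1+\eta\xi_{t,p})$ is at least

$$\tfrac12\eta\Delta_{t,p}+(\tfrac12\eta-2M^2\eta^2)\|v\|_U^2=\Delta_{t,p}/(8M^2).$$

Summing over $t$ gives $\sum_tE\Delta_{t,p}\le8M^2E\log\{w(p)/\pi(p)\}$, where $w$ is the final weight. By Jensen's inequality,

$$\sum_p\rho(p)\log\{w(p)/\rho(p)\}\le\log\sum_pw(p)\le0.$$

Average over $\rho$, divide by $m$, and use the convexity of the squared norm to pass from the $\bar q_t$ to their average. ∎

*Proof of Proposition 1.* In the first pass, a cell with empty $S_A$ contributes less than $3$ to $-\log\pi(p)$. Since $\binom Qk\le(eQ/k)^k$, any other cell contributes at most

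$$3+k_A\log(2eQ/k_A)+\Lambda(b_A)+\sum_{i\in S_A}\Lambda(h_{A,i}).\tag{8}$$

Take the partition with $\lambda_A$ cells that contains $A$. Put $S$ on $A$ and the empty set elsewhere. Lemma 1, with $\rho$ concentrated on this plan, gives

$$\sum_{i\in S}\{MISE_{i,A}(\bar f_i)-MISE_{i,A}(\tilde f_i^{S,A,b,h_i})\}\le\frac{8M^2}m\Big\{3\lambda_A+k\log\frac{2eQ}k+\Lambda(b)+\sum_{i\in S}\Lambda(h_i)\Big\}.\tag{9}$$

In the second pass use the same partition, with option (i) outside $A$. As $\log16<3$, option (ii) on $A$ gives

$$MISE_{i,A}(\hat f_i)\le MISE_{i,A}(\bar f_i)+24M^2\lambda_A/m.$$

Together with (9), this proves (6). Option (iii) on $A$ gives (7). ∎

To pass from (6) to (3), we need to control the effect of estimating the start uniformly in $S$. Let $\check f_i=\mathcal C_{A,h}[g_S]$ be the estimate from the fixed start, corrected by the first block. Write $g=g_S$. If $a\le g\le M$ on $A$, then for $x\in A$,

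$$E\check f_i(x)-f_i(x)=g(x)\{T(f_i/g)-f_i/g\}(x),\qquad Var\,\check f_i(x)\le\frac{g(x)^2}{n_0}\int K_{A,h}(x,u)^2\frac{f_i(u)}{g(u)^2}du.\tag{10}$$

**LEMMA 2.** *Suppose that on $A$ we have $f_j\le M$ for $j\in S$, $g_S\ge a$, and $|g_S|_{\alpha,A}\le B$ with $0<\alpha\le\omega$. Let $h,b$ be finite, with $n_0h^d\ge1$ and $kn_0b^d\ge1$. Then for $i\in S$,*

$$\sup_{x\in A}E\{\tilde f_i^{S,A,b,h}(x)-\check f_i(x)\}^2\le C\epsilon^2,\qquad\epsilon=b^\alpha+(kn_0b^d)^{-1/2}.$$

*Proof.* Put $N=kn_0$, $\hat g=\hat g_{S,A,b}$ and $G=|\hat g-g|$. Independent centred variables satisfy

$$E\Big(\sum V_j\Big)^4\le3\Big(\sum EV_j^2\Big)^2+\sum EV_j^4.$$

By (4), the fourth central moment of $\hat g(x)$ is therefore at most $C\{(Nb^d)^{-2}+(Nb^d)^{-3}\}$. Its bias is at most $Cb^\alpha$. Hence $EG(x)^4\le C\epsilon^4$ on $A$.

Replacing $X_{ij}$ by an independent copy changes $\hat g$ by at most $2\kappa/(Nb^d)\le2\kappa\epsilon$. It follows that $E\{G(X_{ij})^4\mid X_{ij}\}\le C\epsilon^4$ when $X_{ij}\in A$. Define

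$$H=\frac1{n_0}\sum_{j\le n_0}|K_{A,h}(x,X_{ij})|,\qquad W=\frac1{n_0}\sum_{j\le n_0}|K_{A,h}(x,X_{ij})|G(X_{ij})^4.$$

Then $EW\le C\epsilon^4$. The fourth moment inequality and $n_0h^d\ge1$ give $EH^4\le C$.

The map $(y,z)\mapsto y/z$ is Lipschitz on $[a,M]^2$, and $|\hat g^\circ-g|\le G$. By Hölder's inequality,

$$|\tilde f_i^{S,A,b,h}(x)-\check f_i(x)|\le C\{HG(x)+H^{3/4}W^{1/4}\}.$$

The mean square of the right side is at most $C\{(EH^4\,EG(x)^4)^{1/2}+(EH^3\,EW)^{1/2}\}\le C\epsilon^2$. ∎

**PROPOSITION 2.** *Let $d=1$ and $\omega=2$, let $K$ be a probability density, and take $m=\lfloor n/\log n\rfloor$. Let $\mathcal F$ be a compact subset of $C^2[0,1]$ whose members take values in $[a,M]$. Allow $Q,S,A$ and the densities to vary with $n$, subject to $f_i\in\mathcal F$ for $i\in S$ and*

$$k\to\infty,\qquad(\log n)\log(nQ)=o(|A|n^{1/5}).$$

*If the numbers $n^{1/5}h_i$ stay in a fixed compact subset of $(0,\infty)$, then*

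$$\frac1{k|A|}\sum_{i\in S}MISE_{i,A}(\hat f_i)\le\frac1{k|A|}\sum_{i\in S}\int_A\Big[\frac{h_i^4\mu_2(K)^2}4\{g_S(f_i/g_S)''\}^2+\frac{R(K)f_i}{nh_i}\Big]+o(n^{-4/5}).$$

Taking $A=I$ and $S$ to be all the units recovers the leading terms of Ker's AMISE. The proposition gives the same terms for every other growing subset. When $Q$ is polynomial in $n$, it does so on cells only a logarithmic factor wider than the bandwidth.

*Proof.* Since $h_i=o(|A|)$, rounding $h_i$ to the form $\sigma_A/l$ changes it by a factor $1+o(1)$. The closed convex hull of $\mathcal F$ is compact. Hence the functions $(f_i/g_S)''$ are uniformly bounded and equicontinuous.

Apply Taylor's theorem to (10) at points more than $h_i/2$ from the ends of $A$. The mean squared error of $\check f_i$ there is at most the integrand above plus $o(n^{-4/5})$, uniformly. At the remaining points, a vanishing fraction of $A$, it is $O(n^{-4/5})$ by (4).

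Take $b\asymp(nk)^{-1/5}$. Lemma 2 gives $\epsilon^2=O((nk)^{-4/5})=o(n^{-4/5})$, so Minkowski's inequality transfers the bound to $\tilde f_i^{S,A,b,h_i}$. Finally, the remainder in (6) is $O(\log(nQ)/m)=o(|A|n^{-4/5})$. ∎

When the densities in $S$ coincide, the average over units can be dropped.

**PROPOSITION 3.** *Suppose that on $A$ the $k$ densities in $S$ are identical and at most $M$. Let $g_b^*$ be the kernel estimate on $A$, with finite bandwidth $b$, computed from all $kn$ observations of these units. For each $i\in S$,*

$$MISE_{i,A}(\hat f_i)\le\frac n{n_0}MISE_{i,A}(g_b^*)+\frac{8M^2}m\Big\{2\log\frac{5Q}k+6\lambda_A+\frac{\Lambda(b)}k\Big\}.$$

*Proof.* In the second pass use option (iv) on $A$ with $h=\infty$, and option (i) on the other $\lambda_A-1$ cells. Let $\rho$ choose $j$ uniformly from $S$. Lemma 1 gives

$$MISE_{i,A}(\hat f_i)\le\frac1k\sum_{j\in S}MISE_{j,A}(\bar f_j)+\frac{8M^2}m\Big\{3\lambda_A+\log\frac{2Q}k\Big\}.$$

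Now apply (9) with every $h_j=\infty$. The estimate $\hat g_{S,A,b}$ has the same bias as $g_b^*$ and $n/n_0$ times its variance. The constants combine because $8e<25$. ∎

For example, let $d=1$, $A=I$ and $m=\lfloor n/\log n\rfloor$. Suppose the best $g_b^*$ has $b\asymp(nk)^{-1/5}$ and MISE of order $(nk)^{-4/5}$. Then $\hat f_i$ attains that MISE within a factor $1+o(1)$ whenever $(\log n)\log(eQ/k)=o(n^{1/5}k^{-4/5})$. For $Q$ polynomial in $n$, this permits $k$ up to any power of $n$ below $n^{1/4}$, and so errors well below $n^{-8/9}$.

### 2.1 Smoothing Parameter Considerations

Both bandwidths are chosen by the weights. The user supplies $a$, $M$, the kernels and $m$. Taking $m=o(n)$ preserves leading constants, as in Propositions 2 and 3. Taking $m$ proportional to $n$ gives the smallest order of remainder, as in Section 3.

### 2.2 Computing the Estimator

Plans may be deleted without affecting the bounds for those that remain, so a finite list suffices in any application. That list must still contain the subsets with which one wishes to compete. As with Ker's search over subsets, its length is exponential in $Q$, and allowing many partitions lengthens it further.

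### 2.3 Integration Considerations

The estimate $\hat f_i$ is nonnegative but need not integrate to one. Projecting it in $L^2$ onto the convex set of densities cannot increase its error over $I$. The bounds for $A=I$ therefore survive this normalization.

### 2.4 Combining with Other Estimators

Proposition 1 does not use the form of the competitors. Any estimator computed from the first blocks may be substituted, including one that standardizes the samples before pooling.

The first pass also works on all of $\mathbb R^d$, provided every region is $\mathbb R^d$ or empty and the candidates integrate to at most one. In that case $|\xi_{t,p}|\le2M$. Also $(f_i-\bar q_t)^2\le M(f_i+\bar q_t)$, which gives $E\xi_{t,p}^2\le3M\|v\|^2$. With $\eta=1/(6M)$, Lemma 1 then holds with $12M$ in place of $8M^2$. So (9), with $\lambda_A=1$, applies to Ker's original normalized estimator on the line.

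## 3.0 Worst Case Performance

We now let the similar units change from place to place. Fix $\alpha,\beta\in(0,\omega]$ and $B>1$. For $1\le k\le Q$, $L\ge1$ and $0\le\delta\le1$, let $\Theta(k,L,\delta)$ consist of the tuples $(f_1,\dots,f_Q)$ with two properties.

First, $|f_1|_{\alpha,I}\le B$. Second, there is a partition into at most $L$ cells such that each cell $A$ has a set $S_A\ni1$ of $k$ units with

$$a\le f_j\le M\text{ on }A,\qquad|f_j|_{\alpha,A}\le B,\qquad|f_j/f_1-1|_{\beta,A}\le\delta\qquad(j\in S_A).$$

The densities are otherwise arbitrary. Put

$$\psi=\min\Big\{n^{-\frac{2\alpha}{2\alpha+d}},\ \ (nk)^{-\frac{2\alpha}{2\alpha+d}}+\frac{(n\delta^2)^{\frac d{2\beta+d}}}n+\frac{L\log(eQ/k)}n\Big\}.$$

**PROPOSITION 4.** *With $m=\lfloor n/4\rfloor$, we have $MISE_{1,I}(\hat f_1)\le C\psi$ throughout $\Theta(k,L,\delta)$. If $k\le(Q+1)/2$, every estimator of $f_1$ has MISE at least $c\psi$ somewhere in $\Theta(k,L,\delta)$.*

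The three terms in the sum pay for the start, for its correction, and for not knowing which samples to pool in each cell. The estimator uses none of $\alpha,\beta,B,k,L,\delta$.

*Proof of the upper bound.* Inequality (7) with $A=I$, $b=\infty$ and $h\asymp n^{-1/(2\alpha+d)}$ gives the first term of the minimum.

For the second, consider a cell of the partition and put

$$\psi_A=|A|\big\{(nk)^{-2\alpha/(2\alpha+d)}+n^{-1}(n\delta^2)^{d/(2\beta+d)}\big\}+n^{-1}\log(eQ/k).$$

If $m|A|<1$, take both bandwidths infinite. Every truncated candidate then has squared error at most $M^2|A|\le C\psi_A$ on $A$. Otherwise take

$$h_A=\frac{\sigma_A}{\max\{1,\lfloor\sigma_A(m\delta^2)^{1/(2\beta+d)}\rfloor\}},\qquad b_A=\frac{\sigma_A}{\max\{1,\lfloor\sigma_A(km)^{1/(2\alpha+d)}\rfloor\}}.$$

Then $mh_A^d\ge1$ and $kmb_A^d\ge1$. Using $\Lambda(h)\le C|A|h^{-d}$ for the last two terms, we get

$$|A|\Big\{\delta^2h_A^{2\beta}+\frac1{mh_A^d}+b_A^{2\alpha}+\frac1{kmb_A^d}\Big\}+\frac{\Lambda(h_A)}m+\frac{\Lambda(b_A)}{km}\le C\psi_A.\tag{11}$$

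For $j\in S_A$, the ratios $f_j/f_1$ and their average $g_{S_A}/f_1$ are at least $a/M$. They are within $\delta$ of $1$ in Hölder norm. The product and quotient rules therefore give

$$|f_j/g_{S_A}-1|_{\beta,A}+|f_1/f_j-1|_{\beta,A}\le C\delta.$$

By (4), (10), (11) and Lemma 2, we have $MISE_{j,A}(\tilde f_j^{S_A,A,b_A,h_A})\le C\psi_A$. Apply Lemma 1 to the first pass plan that makes these choices in every cell. With (8), this yields

$$\frac1k\sum_A\sum_{j\in S_A}MISE_{j,A}(\bar f_j)\le C\sum_A\psi_A.\tag{12}$$

Next condition on the first two blocks of all the units, and let $s=\bar f_j^\circ$. On a cell with $m|A|\ge1$, the estimate $\mathcal C_{A,h_A}[\bar f_j]$ for unit 1 has variance at most $C/(mh_A^d)$. Its bias is $s\{T(f_1/s)-f_1/s\}$. Write

$$\frac{f_1}s=\frac{f_1}{f_j}+\frac{f_1(f_j-s)}{sf_j}.$$

Apply the second bound in (4) to $f_1/f_j-1$, and the third to the last term. The bias then has norm at most $C|A|^{1/2}\delta h_A^\beta+C\|\bar f_j-f_j\|_A$. Hence

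$$MISE_{1,A}(\mathcal C_{A,h_A}[\bar f_j])\le C\{\psi_A+MISE_{j,A}(\bar f_j)\}.\tag{13}$$

In the second pass, let $\rho$ use option (iv) in every cell, choosing $j$ uniformly from $S_A$ and independently across cells. Then

$$\sum_p\rho(p)\log\frac{\rho(p)}{\pi(p)}=\sum_A\{\log(16Q/k)+\Lambda(h_A)\}.$$

Lemma 1 and (11)–(13) give $MISE_{1,I}(\hat f_1)\le C\sum_A\psi_A$, as required.

*Proof of the lower bound.* Fix a smooth $\chi$ supported inside the unit cube, with $\int\chi=0$ and $\int\chi^2=1$. For an integer $l\ge1$, put $D=l^d$ and

$$u_\theta(x)=1+\tau\sum_{z\in\{0,\dots,l-1\}^d}\theta_z\chi(lx-z),\qquad\theta\in\{0,1\}^D.$$

Then $|u_\theta-1|_{\gamma,I}\le C\tau l^\gamma$. For small $\tau$, changing one coordinate of $\theta$ gives a Kullback–Leibler divergence of at most $2\tau^2/D$ per observation.

Suppose $\theta$ affects only $N$ observations and $N\tau^2/D\le\frac14$. By Pinsker's inequality, neighbouring experiments are then within $\frac12$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that any estimate of $\theta$ has, for some $\theta$, at least $D/4$ wrong coordinates on average. Given a density estimate, choose on each subcube the nearer of the two alternatives. Each wrong choice implies a squared error of at least $\tau^2/(4D)$ there. Therefore

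$$\max_\theta MISE\ge\tau^2/16.\tag{14}$$

Take $\tau=c_0(D/N)^{1/2}$, with $c_0$ small and $l\le N^{1/(2\alpha+d)}$. Then $a\le u_\theta\le M$ and $|u_\theta|_{\alpha,I}\le B$, and (14) is at least $cD/N$. We use this three times. Units not mentioned have the uniform density.

*The start.* Give $u_\theta$ to units $1,\dots,k$. Take $N=nk$ and $l=\lfloor N^{1/(2\alpha+d)}\rfloor$. The bound is $c(nk)^{-2\alpha/(2\alpha+d)}$. This settles the case $k=1$, so assume $k\ge2$.

*The correction.* Suppose $n\delta^2\ge1$. Give $u_\theta$ to unit 1 only. Take $N=n$ and

$$l=\lfloor\min\{n^{1/(2\alpha+d)},(n\delta^2)^{1/(2\beta+d)}\}\rfloor.$$

Since $\tau l^\beta\le c_0\delta$, we have $|1/u_\theta-1|_{\beta,I}\le\delta$ for small $c_0$. The bound is $c\min\{n^{-2\alpha/(2\alpha+d)},\,n^{-1}(n\delta^2)^{d/(2\beta+d)}\}$. If $n\delta^2<1$, this term of $\psi$ is dominated by the next.

*The unknown sets.* Let $J=\lfloor(Q-1)/(k-1)\rfloor$. Then $J\ge\max\{2,Q/(2k)\}$, so $\log J\ge c\log(eQ/k)$. Let $\sigma$ be the smallest dyadic side with $\sigma^{-d}\le\min\{L,n^{d/(2\alpha+d)}\}$. Take

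$$l_0=\lfloor\min\{\sigma n^{1/(2\alpha+d)},(\log_2J)^{1/d}\}\rfloor\ge1,\qquad l=l_0/\sigma,\qquad N=n.$$

On a cell of side $\sigma$, the function $u_\theta$ shows one of $2^{l_0^d}\le J$ patterns. For each pattern, give $k-1$ of the units $2,\dots,Q$ the density that repeats this pattern in every cell. Give $u_\theta$ to unit 1.

Whatever $\theta$ is, $f_1$ coincides with $k-1$ other densities on each cell, so the tuple lies in $\Theta(k,L,0)$. Yet only the first sample depends on $\theta$. Since $D\ge4^{-d}\min\{n^{d/(2\alpha+d)},L\log_2J\}$, the bound is $c\min\{n^{-2\alpha/(2\alpha+d)},\,L\log(eQ/k)/n\}$.

The largest of the three bounds is at least $c\psi$. ∎

The lower bound also bears on Proposition 1. Apply any procedure after a random relabelling of the units. Units with the same density then have the same risk, so the bound for $\Theta(k,1,0)$ holds for the average over $S$ as well. For $m\asymp n$ and $k\le(Q+1)/2$, the term $\log(eQ/k)/m$ in (6) therefore has the best possible order whenever it lies well above the pooled rate and below the single sample rate.

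Inequality (6) averages over the units in $S$ and integrates over $A$. Neither operation can be dropped in general.

**PROPOSITION 5.** *(a) For each $n\ge4$ there is a $Q$ with the following property. For every estimator of $f_1$ there are smooth densities with values in $[a,M]$, a set $S\ni1$ with $k\ge Q/2$, and a bandwidth $b$ with $\Lambda(b)\le k$, such that $MISE_{1,I}(\hat g_{S,I,b})\le1/n$ while the estimator has MISE at least $cn^{-2/3}$.*

*(b) If $2\le k\le(Q+1)/2$, there is a point at which every estimator of $f_1$ has mean squared error at least $cn^{-2\alpha/(2\alpha+d)}$ somewhere in $\Theta(k,1,0)$.*

*Proof.* (a) Take $l=\lceil n^{1/(3d)}\rceil$, $\tau=c_0/D$ and $f_1=u_\theta$. For each $z$, add $P$ units with density $1+c_0\chi(lx-z)$ and $P$ uniform units. Since $n\tau^2/D\le c_0^2$, inequality (14) gives the lower bound $cn^{-2/3}$.

Let $S$ contain unit 1 and, for each $z$, the first group if $\theta_z=1$ and the second otherwise. Then $k=DP+1\ge Q/2$ and $g_S=u_\theta$. Let $P\to\infty$ with $b\asymp k^{-1/(2d)}$. The MISE of $\hat g_{S,I,b}$ tends to zero for each $\theta$, and $\Lambda(b)/k\to0$.

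(b) Take $l=\lfloor n^{1/(2\alpha+d)}\rfloor$ and $\tau=c_0(D/n)^{1/2}$. Give $k-1$ of the units $2,\dots,Q$ the density $1+\tau\chi(lx)$, and make the rest uniform. Let $f_1$ be either of these two densities. Both tuples lie in $\Theta(k,1,0)$, and the two experiments are within $\frac12$ in total variation. The two values of $f_1$ differ by at least $\tau$ where $|\chi(lx)|$ is largest. The two-point bound gives a mean squared error of at least $\tau^2/16$ there. ∎

## 4.0 Conclusions

For bounded densities, one estimator matches the corrected pooled start from every subset of the samples and on every cell. The comparison is on average over the subset, and the price per unit is logarithmic. Under the smoothness conditions of Section 3 the same construction attains the minimax rate, even when the similar units change across the support.

The method holds out part of each sample and requires a known upper bound on the densities. We have not determined the order of the selection cost when $k>(Q+1)/2$. Nor have we shown that it can be attained in polynomial time, or studied the estimator by simulation.
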